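# A SHARP TIME-SCALE BOUND AND PERSISTENT OSCILLATIONS IN A GAME OF POWER GENERATION WITH BOUNDED DRIVING COMMANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study two singularly perturbed algorithms of Nguyen, Hoang and Ahn for a power generation game with convex quadratic costs. We ask how far their guarantees extend when limited control authority is enforced by saturating the command with which each player tracks the aggregate. Let $n$ be the number of buses, $k$ the gradient gain, $\rho$ the price slope and $\epsilon_i$ the fast time constants. Without generation limits, we prove global convergence to the Nash equilibrium whenever $k\rho n\max_i\epsilon_i\le1$, for every connected undirected graph and all tracking rates and command bounds. The constant $1$ is optimal: for every larger constant we construct instances with periodic orbits, even under the diagonal dominance assumption of the original work. With generation limits, no time-scale bound of this kind exists. Take any diagonally dominant game with at least two players in which one limit binds strongly and the others are sufficiently slack. We construct rates and bounds such that, for every sufficiently small common time constant, an open set of trajectories returns infinitely often to a neighborhood of the infeasible unconstrained equilibrium.

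*2020 Mathematics Subject Classification.* Primary: 91A10, 93C70; Secondary: 93D10, 34C25.

*Key words and phrases.* Aggregative game, limited control authority, saturation, singular perturbation, periodic orbit, smart grid.

## 1. Introduction

Electricity users who own generators interact through a price that depends on the net demand of the grid. Nguyen, Hoang and Ahn [10] formulate this interaction as an aggregative game and seek its Nash equilibrium (NE) under limited control authority (LCA). A fast consensus layer estimates the aggregate and its derivative. Each player follows these estimates at its own rate $\gamma_i$ and moves its generation along a gradient. For time constants below an unspecified $\epsilon^*$, the work [10] obtains global exponential convergence without generation limits, and local exponential convergence with them.

A small rate $\gamma_i$, however, does not bound a player's command, because the command contains the derivative of the aggregate. Kia, Cortés and Martínez [7], from whom [10] takes the notion of LCA, distinguish the two requirements. Their Problem 2 asks for adjustable rates, whereas their Problem 3 defines LCA by a saturated command. We study here whether the guarantees of [10] extend to LCA in this second sense, and how large $\epsilon^*$ can then be.

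Our work is related to dynamic average consensus, NE seeking with bounded inputs, and absolute stability. The reference [7] proves tracking under saturation for suitably bounded exogenous signals. In a game, the tracked signal depends on the saturated states, so that result does not apply. Ye [14] saturates the controls of the actions and leaves the estimates unsaturated. For first-order players, she proves global convergence when the consensus gain exceeds a value computed from the graph and the game. The work [15] removes the need for such global information. Without saturation, sufficient time-scale conditions appear in [1] and [4], and Shakarami, De Persis and Monshizadeh [12] give graph-independent gain conditions for an integral estimator. These works provide sufficient conditions. To our knowledge, none gives a matching lower bound or treats saturated trackers inside the loop of a game.

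As the first contribution, we prove that the saturated algorithm without generation limits converges globally if

$$k\rho n\max_i\epsilon_i\le 1. \tag{1}$$

This condition does not involve the topology, the cost coefficients, the rates or the command bounds. The diagonal dominance assumed in [10] is not needed. As the second contribution, we show that the constant in (1) cannot be increased. When all buses are identical players, this holds on every sufficiently large connected graph, so better connectivity does not help. Our third contribution concerns generation limits. For every diagonally dominant game with at least two players, we construct limits, rates and bounds for which global convergence fails however fast the consensus layer is. These results do not contradict [10], whose commands are unbounded.

Some of our tools are adapted from classical ones. Lemma 4.1 is a time-domain form of a noncausal Zames–Falb inequality [16]; see [5], [9] for related inequalities for loops with integrators and rate limiters. The periodic orbits start from Tsypkin's switching condition for relay systems [13]. The energy in Lemma 5.1 is that of the Toda oscillator [11].

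Section 2 collects preliminary facts, and Section 3 describes the game and the algorithms. Sections 4 and 5 treat the game without and with generation limits, and Section 6 concludes. The proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $\bar x=\mathbf 1^\top x$, $a^+=\max\{a,0\}$ and $\operatorname{sat}_r(a)=\max\{-r,\min\{a,r\}\}$. For functions of time, $f\approx g$ means that $f-g$ decays exponentially. Derivatives of norms are understood almost everywhere.

## 2. Preliminary

**2.1. The consensus estimator.** Let $L$ be the Laplacian of a connected undirected graph on $n$ vertices, and let $E=\operatorname{diag}(\epsilon_i)$ with $\epsilon_i>0$. The proportional-integral estimator [3] with input $f$ and output $\xi$ is

$$E\dot\xi=-(I+L)\xi-L\zeta+f,\qquad E\dot\zeta=L\xi. \tag{2}$$

The quantity $\mathbf 1^\top E\zeta$ is conserved, and adding a multiple of $\mathbf 1$ to $\zeta$ has no effect on $\xi$. We may therefore take $\mathbf 1^\top E\zeta=0$. Along (2),

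$$\tfrac12\tfrac{d}{dt}\big(\xi^\top E\xi+\zeta^\top E\zeta\big)=-\xi^\top(I+L)\xi+\xi^\top f. \tag{3}$$

By LaSalle's principle [6], the unforced system is exponentially stable. In particular, any two outputs with the same input differ by an exponentially decaying function.

**2.2. Antiperiodic signals.** A signal is $T$-antiperiodic if $v(t+T)=-v(t)$. For a transfer function $F(s)$, we denote by $Fv$ the antiperiodic response, obtained by multiplying Fourier coefficients. The Cauchy–Schwarz inequality gives

$$\|Fv\|_\infty\le\Big(\sum_{j\text{ odd}}|F(\mathrm i\pi j/T)|^2\Big)^{1/2}\Big(\frac1T\int_0^Tv^2\,dt\Big)^{1/2}. \tag{4}$$

We also use Schauder's theorem: a continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its image is relatively compact.

## 3. Game formulation

The set $V$ of $n$ buses communicates over a connected undirected graph with Laplacian $L=[l_{ij}]$. Bus $i$ has constant net consumption $c_i$. The players form a subset $P=\{1,\dots,N\}$, and we set $x_i=0$ for $i\notin P$. Player $i$ chooses its generation $x_i$ to minimize

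$$\phi_ix_i^2+\psi_ix_i+m_i+\big(\rho(\bar c-\bar x)+\sigma_i\big)(c_i-x_i).$$

Throughout, $\rho>0$ and $\phi_i\ge0$. Put

$$a_i=1+2\phi_i/\rho,\qquad A=\operatorname{diag}(a_i),\qquad B=A+\mathbf 1\mathbf 1^\top .$$

The game has a quadratic potential with Hessian $\rho B\succ0$. Hence its NE $x^*$ is unique, with or without limits $x_i^l\le x_i\le x_i^u$. The work [10] also assumes diagonal dominance:

$$\phi_i>(N-3)\rho/2,\quad\text{equivalently}\quad a_i>N-2,\qquad i\in P. \tag{D}$$

The following are Algorithms 1 and 2 of [10], with the command of $y_i$ saturated at a finite level $r_i>0$. The tracking structure comes from [8] and the multiplier dynamics from [2]. The parameters $k,\gamma_i,\epsilon_i$ are positive.

> **Algorithm 1** (bounded commands, no generation limits)
>
> **Fast dynamics**, $i\in V$:
> $$\epsilon_i\dot z_i=-(z_i+x_i-c_i)-\textstyle\sum_jl_{ij}(z_j+\mu_j),\qquad \epsilon_i\dot\mu_i=\sum_jl_{ij}z_j,$$
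> $$\epsilon_i\dot w_i=-(w_i+\dot x_i)-\textstyle\sum_jl_{ij}(w_j+\nu_j),\qquad \epsilon_i\dot\nu_i=\sum_jl_{ij}w_j.$$
> **Slow dynamics**, $i\in P$:
> $$\dot y_i=\operatorname{sat}_{r_i}(-\gamma_iy_i-\gamma_iz_i-w_i),\qquad \dot x_i=-kF_i,$$
> where $F_i=\rho ny_i+(2\phi_i+\rho)x_i+\psi_i-\sigma_i-\rho c_i$.

> **Algorithm 2** (bounded commands, with generation limits)
>
> As Algorithm 1, with the equation for $x_i$ replaced by
> $$\dot x_i=-k(F_i-\lambda_i^l+\lambda_i^u),\qquad\dot\lambda_i^l=\lambda_i^l(x_i^l-x_i),\qquad\dot\lambda_i^u=\lambda_i^u(x_i-x_i^u),$$
> and with positive initial multipliers.

For the analysis, we normalize around an equilibrium corresponding to $x^*$. The new time is $k\rho t$, and the new variables $x,y,u,\mu,w,\nu$ are, respectively,

$$\frac{x-x^*}{k\rho},\quad \frac{n(y-y^*)}{k\rho},\quad -\frac{n(z-z^*)}{k\rho},\quad-\frac{n(\mu-\mu^*)}{k\rho},\quad-\frac{nw}{(k\rho)^2},\quad-\frac{n\nu}{(k\rho)^2}.$$

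The multipliers are divided by $k\rho^2$. The new parameters $\epsilon_i,\gamma_i,r_i$ are $k\rho\epsilon_i$, $\gamma_i/(k\rho)$ and $nr_i/(k\rho)^2$. Let $S:\mathbb R^N\to\mathbb R^n$ be extension by zero. Then $(u,\mu)$ solves (2) with input $nSx$, the pair $(w,\nu)$ solves (2) with input $nS\dot x$, and the slow dynamics of Algorithm 1 become

$$\dot x=-Ax-y,\qquad\dot y_i=\operatorname{sat}_{r_i}\big(\gamma_i(u_i-y_i)+w_i\big). \tag{5}$$

Theorems are stated in the original units. Lemmas and proofs use the normalized ones.

## 4. The sharp bound for the game without constraints in power generation

The convergence proof balances two integral inequalities. The first concerns a single tracker. In it, $v$ is the applied command and $d$ is the part removed by the saturation.

**Lemma 4.1.** *Let $a,\gamma,r>0$, and let $v,d$ be continuous with $|v|\le r$ and $dv=r|d|$. Define $\dot p=-ap+v$ and $\dot\eta=-\gamma\eta+d$, with $p(0)=\eta(0)=0$. Then, for all $T\ge0$,*

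$$\int_0^T\dot\eta\,v\,dt\ge0,\qquad\int_0^T\dot\eta\,\dot p\,dt\ge0 .$$

*Proof.* See the Appendix.

The second inequality bounds the lag of the network, independently of its topology.

**Lemma 4.2.** *Let $f$ be continuously differentiable with $f(0)=0$, let $\xi$ be the output of (2) from the zero state, and let $\epsilon_{\max}=\max_i\epsilon_i$. Then, for all $T\ge0$,*

$$\int_0^T\xi^\top\dot f\,dt\ge-\epsilon_{\max}\int_0^T|\dot f|^2dt .$$

*Proof.* See the Appendix.

**Theorem 4.3.** *Suppose that (1) holds. Then, for all $\gamma_i,r_i>0$ and every initial state, the saturations in Algorithm 1 are inactive after a finite time, and $x(t)$ converges exponentially to $x^*$. Condition (D) is not required.*

*Proof.* See the Appendix.

We now show that the constant in (1) is optimal. In a *feeder graph*, the players are leaves attached to one non-player bus. That bus is joined by a single edge to an arbitrary connected graph formed by the remaining buses.

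**Theorem 4.4.** *Fix $c>1$, and let $\epsilon_i=c/(k\rho n)$ for all $i\in V$. In each of the following cases, there is a common rate $\gamma_i=\gamma$ such that, for every common bound $r_i=r>0$, Algorithm 1 has a periodic solution with nonconstant $x$.*

*(a) The coefficient $\phi_i=\phi\ge0$ is given, $P=V$, and the graph is any connected graph with $n\ge n_0(c,\phi/\rho)$.*

*(b) The graph is any feeder graph with $N\ge N_0(c)$ and $n\ge n_1(c,N)$, and $\phi_i=\phi$ is a suitable positive number satisfying (D).*

*Proof.* See the Appendix.

**Remark 1.** On the 118-bus network used in [10], Theorem 4.3 gives the explicit design rule $\epsilon_i\le1/(118k\rho)$. The optimality in Theorem 4.4 is a worst-case statement, and a particular instance may tolerate larger time constants. We do not claim that the periodic solutions are attracting.

## 5. Persistent oscillation under constraints in power generation

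Let $x^\circ$ be the NE without limits. Suppose that the lower limit of player 1 binds, with

$$\Delta=x_1^l-x_1^\circ>0,$$

and for the moment omit all other limits. Let $\mathbf b$ be the first coordinate vector and $\beta=1/(B^{-1})_{11}$. In normalized units, the equilibrium value of $\lambda=\lambda_1^l$ is $g=\beta\Delta/(k\rho)$, the limit reads $x_1\ge0$, and $x^\circ=-gB^{-1}\mathbf b$.

Write $q=\dot x$, and let $e=y-\bar x\mathbf 1$ be the tracking error. Substituting the quasi-steady states $u_i=\bar x$ and $w_i=\bar q$ gives the reduced model

$$\dot x=q=-Bx-e+(\lambda-g)\mathbf b,\qquad\dot\lambda=-\lambda x_1,\qquad\dot y_i=\operatorname{sat}_{r_i}(\bar q-\gamma_ie_i). \tag{6}$$

Without saturation, the reduced model is globally asymptotically stable for positive multipliers [10, Lemma 5.2]. With saturation, we choose

$$r_2=C_0g,\quad\gamma_2=2\delta,\qquad r_i=r,\quad\gamma_i=\delta\quad(i\ne2),\qquad\delta=r^4, \tag{7}$$

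where $C_0$ depends only on $A$ and $r$ is small. We call the case $r=0$ the *frozen model*. The variables $(q,e,\lambda)$ are coordinates on the state space, and for small $\kappa>0$ we define

$$K=\{|q|\le\kappa g,\ \ |e|\le\kappa g,\ \ 1\le\lambda\le3\}.$$

By (6), there is a constant $C$ depending only on $A$ such that

$$|x-x^\circ|\le C(\kappa g+1)\quad\text{on }K. \tag{8}$$

The mechanism is as follows. From $K$, the multiplier restores feasibility through a train of sharp pulses. Player 2 follows the slow falls of the aggregate, but its saturation clips the fast rises, so it accumulates a large error and overproduces. Player 1 has too little authority to register this. It does register the slow recovery of player 2, and responds by leaving its limit. The multiplier then becomes so small that the grid drifts back to $x^\circ$ before it recovers.

**Lemma 5.1.** (Accumulation of error) *There is $C_0=C_0(A)$ with the following property. For every sufficiently small $\kappa$, every $M>0$ and all sufficiently large $g$, the solutions of the frozen model starting in $K$ satisfy $(q,x_1)\to0$, and $e_2(t)\le-Mg$ for all large $t$. Both statements hold uniformly on $K$.*

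*Proof.* See the Appendix.

**Lemma 5.2.** (Return) *Assume $N\ge2$ and (D). Let $\kappa$ be sufficiently small, then $g$ sufficiently large, and then $r>0$ sufficiently small. Every solution of (6)–(7) starting in $K$ lies in the interior of $K$ at some time $t\ge1$.*

*Proof.* See the Appendix.

Since the return is to the interior of $K$, it persists in the full algorithm.

**Theorem 5.3.** *Assume $N\ge2$ and (D), take any connected graph, and let $\theta\in(0,1)$. There is $\Delta_0$, depending only on $\theta$ and $A$, such that whenever $\Delta\ge k\rho\Delta_0$, there exist positive $\gamma_i,r_i,D,\epsilon_0$ with the following property. Suppose that every limit other than $x_1^l$ is slack at $x^\circ$ by at least $D$, and that $\epsilon_i=\epsilon\in(0,\epsilon_0]$ for all $i$. Then Algorithm 2 has a nonempty open set of initial states, with positive multipliers, from which*

$$\liminf_{t\to\infty}|x(t)-x^\circ|\le\theta\Delta .$$

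*In particular, $\limsup_{t\to\infty}(x_1^l-x_1(t))\ge(1-\theta)\Delta$, and $x(t)$ does not converge to the NE.*

*Proof.* See the Appendix.

**Remark 2.** (Comparison between the two algorithms) For large $D$, these examples satisfy Slater's condition and strict complementarity, as well as (D). The saturations are inactive near the equilibrium, so the local result [10, Theorem 5.4] still applies to them. Theorem 5.3 shows that it has no global counterpart valid for all rates and bounds. The obstruction is already present in (6), where the aggregate and its derivative are known exactly. With the same rates and bounds, Algorithm 1 converges globally under (1).

## 6. Conclusion

We examined how far the guarantees for Algorithms 1 and 2 of [10] extend to bounded driving commands. Without generation limits, $k\rho n\max_i\epsilon_i\le1$ ensures global convergence, and the constant is optimal. With a strongly binding limit, global convergence can fail for arbitrarily fast consensus. That construction uses very unequal command bounds, and we do not know whether equal bounds and rates exclude it. The third algorithm of [10], which estimates every action separately, is not treated here.

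## Appendix

**Proof of Lemma 4.1:** We have $\frac{d}{dt}|\eta|\le|d|-\gamma|\eta|$. Thus $\dot\eta v=r|d|-\gamma\eta v\ge r\frac{d}{dt}|\eta|$, which proves the first inequality.

Since $|v|\le r$ and $p(0)=0$, we have $|ap|\le r$. Hence $d\dot p=r|d|-apd\ge0$ and $\Psi:=r|\eta|-ap\eta\ge0$. Also $\Psi\ge\eta(v-ap)=\eta\dot p$. Therefore

$$\dot\Psi\le r|d|-apd-\gamma\Psi-a\eta\dot p\le d\dot p-(\gamma+a)\eta\dot p .$$

It follows that

$$\frac{\gamma}{\gamma+a}\dot\Psi\le d\dot p-\gamma\eta\dot p=\dot\eta\dot p .$$

Integrating from $\Psi(0)=0$ gives the second inequality. □

**Proof of Lemma 4.2:** Put $Q=LE^{-1}L\succeq0$. Differentiating (2) gives $\dot f=E\ddot\xi+(I+L)\dot\xi+Q\xi$, with $\xi(0)=\dot\xi(0)=0$. Define

$$\Sigma=\tfrac12\xi^\top(I+L)\xi+\xi^\top E\dot\xi+\epsilon_{\max}\big(\dot\xi^\top E\dot\xi+\xi^\top Q\xi\big).$$

Then $\Sigma\ge\frac12|\xi+E\dot\xi|^2\ge0$ and $\Sigma(0)=0$. Moreover,

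$$(\xi+2\epsilon_{\max}\dot\xi)^\top\dot f=\dot\Sigma+\xi^\top Q\xi-\dot\xi^\top E\dot\xi+2\epsilon_{\max}\dot\xi^\top(I+L)\dot\xi\ge\dot\Sigma+\epsilon_{\max}|\dot\xi|^2 .$$

Since $2\dot\xi^\top\dot f\le|\dot\xi|^2+|\dot f|^2$, we obtain $\xi^\top\dot f+\epsilon_{\max}|\dot f|^2\ge\dot\Sigma$. Integration completes the proof. □

**Proof of Theorem 4.3:** The vector field is globally Lipschitz, so solutions exist for all time. Condition (1) reads $n\epsilon_{\max}\le1$. Let $v=\dot y$, and define $d$ by $v_i+d_i=\gamma_i(u_i-y_i)+w_i$. Then $|v_i|\le r_i$ and $d_iv_i=r_i|d_i|$. Define $p_i,\eta_i$ as in Lemma 4.1, and let $\xi$ be the zero-state output of (2) with input $Sp$. Both $p$ and $\dot p$ are bounded.

From $\ddot x=-A\dot x-v$ we get $\dot x\approx-p$. Both $\dot u$ and $w$ are outputs of (2) with input $nS\dot x$, so $\dot u\approx w\approx-n\xi$. Furthermore,

$$\tfrac{d}{dt}(u_i-y_i)=-\gamma_i(u_i-y_i)+d_i+(\dot u_i-w_i).$$

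Hence $u_i-y_i\approx\eta_i$ and $\dot u_i-v_i\approx\dot\eta_i$. Together these give

$$\dot p+Ap+\dot\eta+nS^\top\xi\approx0. \tag{9}$$

Multiply (9) by $\dot p^\top$ and integrate. By Lemma 4.2,

$$(1-n\epsilon_{\max})\int_0^T|\dot p|^2dt+\sum_i\int_0^T\dot\eta_i\dot p_i\,dt\le C,$$

with $C$ independent of $T$. All terms are nonnegative by Lemma 4.1, so each is at most $C$. The same lemma now yields

$$a_i\int_0^T\dot\eta_ip_i\,dt=\int_0^T\dot\eta_i(v_i-\dot p_i)\,dt\ge-C .$$

Next multiply (9) by $p^\top$ and integrate. Since $\int_0^T\xi^\top Sp\,dt\ge0$ by (3), we obtain $\int_0^\infty p^\top Ap\,dt<\infty$. As $\dot p$ is bounded, $p\to0$.

Boundedness of $\dot x$ implies boundedness of $\dot u$ and $\dot w$. The commands are therefore Lipschitz in time, and so are $v$ and $\dot p$. Barbalat's lemma [6] gives $\dot p\to0$, whence $v\to0$. Thus $d=0$ after a finite time.

It follows that $\eta\approx0$ and $y\approx S^\top u$. Up to an exponentially decaying input, $(x,u,\mu)$ therefore obeys the linear system formed by $\dot x=-Ax-S^\top u$ and the estimator. Along that system,

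$$\tfrac12\tfrac{d}{dt}\big(n|x|^2+u^\top Eu+\mu^\top E\mu\big)=-nx^\top Ax-u^\top(I+L)u .$$

As in [12], LaSalle's principle gives asymptotic stability, which is exponential by linearity. Hence $x\approx0$. □

**Proof of Theorem 4.4:** In normalized units, $\epsilon=c/n$. Put $\alpha=a\epsilon$ and $\Gamma=\gamma\epsilon$, where $a$ is the common value of the $a_i$. We measure time in units of $\epsilon$.

*Step 1: reduction to a scalar equation.* The estimator has transfer matrix $H(s)=[(s+1)I+L+L^2/s]^{-1}$. The entries of $H(s)S\mathbf 1$ indexed by players are all equal. In case (a) this follows from $L\mathbf 1=0$, and in case (b) from the symmetry of the leaves. Their common value is

$$h(s)=N^{-1}\mathbf 1^\top S^\top H(s)S\mathbf 1 .$$

We seek an antiperiodic solution in which all players move identically, with $\dot y_i=\epsilon rv$. By (5), $u_i=-\frac{ch}{s+\alpha}y_i$. It therefore suffices to find a nonzero antiperiodic $v$ with

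$$v=\operatorname{sat}_1(\Gamma Wv),\qquad W(s)=-\frac1s\Big[1+\frac{c\,h(s)(1+s/\Gamma)}{s+\alpha}\Big]. \tag{10}$$

Indeed, $y,x,u,\mu$ are then defined as antiperiodic responses, and $(w,\nu)$ as the derivative of $(u,\mu)$ in normalized time. The resulting $x$ is nonconstant because $v\neq0$.

Let $h_0=1/(s+1)$. In case (a), $h=h_0$. For case (b), note that at $s=\mathrm i\omega$ an eigenvalue $\ell\ge0$ of $L$ gives an eigenvalue $h_\ell$ of $H$ with

$$|h_\ell|\le\frac1{1+\ell},\qquad|h_\ell-h_0|=|h_\ell h_0|\,|\ell+\ell^2/s|\le\ell\max\{1,|\omega|^{-1}\}.$$

Let $\chi$ be the normalized indicator vector of the players and their common neighbor. Only one edge leaves this set, so $\chi^\top L\chi=1/(N+1)$. Also $|\chi-S\mathbf 1/\sqrt N|=O(N^{-1/2})$ and $\|H(\mathrm i\omega)\|\le1$. Expanding $\chi$ in eigenvectors of $L$, we conclude that

$$|h(\mathrm i\omega)-h_0(\mathrm i\omega)|\le\frac{\max\{1,|\omega|^{-1}\}}{N+1}+O(N^{-1/2}), \tag{11}$$

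uniformly over feeder graphs.

*Step 2: the square wave.* Set

$$W_0(s)=-\frac1s\Big[1+\frac{c}{(s+\alpha)(s+1)}\Big],\qquad T_1^2=\frac{6(c-1)}{c\alpha},\qquad T_2^2=\frac{12}\alpha .$$

For $T\in[T_1,T_2]$, let $v^\circ$ be the $T$-antiperiodic signal equal to $1$ on $(0,T)$. Its response through $1/(s+b)$ satisfies, on $[0,T]$,

$$\varphi_b(t)=\frac1b\Big(1-\frac{e^{-b(t-T/2)}}{\cosh(bT/2)}\Big),\qquad\int_0^T\varphi_b\,dt=\frac Tb-\frac{2\tanh(bT/2)}{b^2}.$$

Let $\alpha\to0$, with all estimates uniform in $T\in[T_1,T_2]$. Since $\varphi_\alpha=t-T/2+O(1)$ and $|\varphi_1|\le1$, on $(0,T)$ we have

$$\tfrac{d}{dt}W_0v^\circ=-1-\frac{c}{1-\alpha}(\varphi_\alpha-\varphi_1)=c(T/2-t)+O(1). \tag{12}$$

Integrating the exact expression and using antiperiodicity gives

$$\frac2T(W_0v^\circ)(0)=1-c+\frac{c\alpha T^2}{12}+o(1). \tag{13}$$

The right-hand side tends to $-(c-1)/2$ at $T_1$ and to $1$ at $T_2$.

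Let $\mathcal C_\delta$ be the set of $v\in L^2(0,1)$ with $|v|\le1$ and $v=1$ on $[\delta,1-\delta]$. We identify $v$ with the $T$-antiperiodic extension of $v(t/T)$. By (4), if $\delta$ is small enough in terms of $\alpha$, then the final estimate in (12) and the estimate (13) hold uniformly for $v\in\mathcal C_\delta$. The $O(1)$ constant still depends only on $c$, because the direct term $-v$ is bounded by $1$.

Define $(\Pi f)(t)=f(t)-(1-2t/T)f(0)$. The function $\Pi W_0v$ vanishes at $0$ and $T$, and its derivative is $c(T/2-t)+O(1)$. It is thus at least $(cT/4-O(1))\min\{t,T-t\}$. Consequently, for each $\alpha\le\alpha_0(c)$ we can fix $\delta$ so that, for all $v\in\mathcal C_\delta$:

(i) $\Pi W_0v\ge\delta T_1$ on $[\delta T,(1-\delta)T]$, for every $T\in[T_1,T_2]$;

(ii) $(W_0v)(0)\le-1$ when $T=T_1$, and $(W_0v)(0)\ge1$ when $T=T_2$.

*Step 3: a fixed point.* We have

$$W-W_0=-\frac{c(h-h_0)}{s(s+\alpha)}-\frac{ch}{\Gamma(s+\alpha)} .$$

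Take $\Gamma\ge2/(\delta T_1)$ large and, in case (b), $N$ large. By (4) and (11), $\|(W-W_0)v\|_\infty\le\min\{1/2,\delta T_1/4\}$ for all $(v,T)\in\mathcal C_\delta\times[T_1,T_2]$. Consider the map

$$(v,T)\mapsto\Big(\operatorname{sat}_1\big(\Gamma(\Pi Wv)(T\,\cdot)\big),\ \operatorname{proj}_{[T_1,T_2]}\big(T-(Wv)(0)\big)\Big).$$

By (i), it maps $\mathcal C_\delta\times[T_1,T_2]$ into itself. Since $W(\mathrm i\omega)=O(1/|\omega|)$, the Fourier tails of $Wv$ are uniformly small, so the map is continuous and has relatively compact image. It has a fixed point by Schauder's theorem. By (ii), the corresponding $T$ is not an endpoint. Hence $(Wv)(0)=0$, so $\Pi Wv=Wv$ and (10) holds.

In case (a), $\alpha=ac/n\le\alpha_0$ for all large $n$. In case (b), fix $\alpha=\alpha_0$, which determines $N_0$, and choose $\phi$ so that $a=\alpha_0n/c$. For large $n$ we have $a>\max\{1,N-2\}$, so $\phi>0$ and (D) holds. □

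**Proof of Lemma 5.1:** Constants $C$ depend only on $A$. The Sherman–Morrison formula gives $\beta>a_1$. Set $G_0=g+y_1(0)$. On $K$, by (6) and (8),

$$x_1=-g/\beta+O(\kappa g+1),\qquad G_0=\lambda-a_1x_1-q_1=a_1g/\beta+O(\kappa g+1).$$

Thus, for small $\kappa$ and large $g$,

$$g/C\le G_0\le(1-1/C)g. \tag{14}$$

In the frozen model, $y_i$ is constant for $i\ne2$. Hence

$$\dot x_1=\lambda-G_0-a_1x_1,\qquad\dot q_2=-a_2q_2-\operatorname{sat}_{r_2}(\bar q),\qquad\dot q_j=-a_jq_j\quad(j\ge3).$$

The energy $\mathcal E=\frac12x_1^2+\lambda-G_0-G_0\ln(\lambda/G_0)$ satisfies

$$g^2/C\le\mathcal E(0)\le Cg^2,\qquad\dot{\mathcal E}=-a_1x_1^2\ge-2a_1\mathcal E. \tag{15}$$

In particular, $|x_1|\le Cg$ and $\lambda\le Cg^2$. By LaSalle's principle $\mathcal E\to0$, and by Dini's theorem the convergence is uniform on $K$. So $x_1$ and $\omega:=\bar q-q_2$ tend uniformly to zero. The same holds for $q_2$, because $\frac{d}{dt}|q_2|\le-a_2|q_2|+|\omega|$.

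We next show that player 2 saturates only from above. We have $|\omega-\lambda|\le Cg$ and $|\int_0^t\omega|\le Cg$. As long as $\bar q\ge-r_2$,

$$\dot q_2\ge-(a_2+1)q_2-\omega .$$

Variation of constants and one integration by parts give $q_2\ge-Cg$. Hence $\bar q\ge\lambda-C_1g$, where $C_1$ does not depend on $r_2$ and is chosen so that this bound also holds on $K$. Take $C_0=2C_1$. By continuity, $\bar q\ge\lambda-r_2/2$ for all time, and therefore

$$\dot e_2=-(\bar q-r_2)^+\le-\big(\lambda-\min\{\lambda,2r_2\}\big). \tag{16}$$

Fix $T$, and let $C_T$ denote constants depending only on $A$ and $T$. Integrating the equation for $x_1$ gives

$$\int_0^T\lambda\,dt=G_0T+\big[x_1-a_1\ln\lambda\big]_0^T\ge G_0T-Cg. \tag{17}$$

The same equation and $|x_1|\le Cg$ give $\int_0^T(\lambda+|q_1|)\,dt\le C_Tg$. We claim that, for large $g$,

$$\int_0^T\min\{\lambda,2r_2\}\,dt\le C_T\sqrt g. \tag{18}$$

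The times with $\lambda\le\sqrt g$ contribute at most $T\sqrt g$. Those with $\lambda\ge g^{3/2}$ contribute at most $2r_2g^{-3/2}\int_0^T\lambda\,dt\le C_T\sqrt g$. On the remaining set $J$, we have $\mathcal E-x_1^2/2=O(g^{3/2})$, so (15) gives $x_1^2\ge g^2/C_T$. Let $\chi=\lambda/(\lambda+g)$. Then $\dot\chi=-x_1\chi(1-\chi)$, and

$$\int_0^Tx_1^2\chi(1-\chi)\,dt=\int_0^Tq_1\chi\,dt-[x_1\chi]_0^T\le C_Tg .$$

On $J$ we have $\chi(1-\chi)\ge1/(4\sqrt g)$. Thus $J$ has measure at most $C_T/\sqrt g$, which proves (18).

By (16)–(18), $e_2(t)\le-G_0T+Cg+C_T\sqrt g$ for all $t\ge T$. In view of (14), choosing first $T$ and then $g$ large makes this at most $-Mg$. □

**Proof of Lemma 5.2:** Constants $C$ depend only on $A$. We fix $\kappa$, then a large $M$ specified in Step 3, and then $g$ as in Lemma 5.1. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $r\to0$ with $g$ fixed, uniformly over initial states in $K$.

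Write $\dot y_i=\vartheta_i(\bar q-\gamma_ie_i)$ with $\vartheta_i(t)\in(0,1]$. Then

$$\dot q=-(A+\vartheta\mathbf 1^\top)q+\operatorname{diag}(\vartheta_i\gamma_i)e-\lambda x_1\mathbf b,\qquad\dot e_i=-(1-\vartheta_i)\bar q-\vartheta_i\gamma_ie_i. \tag{19}$$

The least eigenvalue of the symmetric part of $\vartheta\mathbf 1^\top$ is

$$\tfrac12\big(\mathbf 1^\top\vartheta-\sqrt N|\vartheta|\big)\ge\tfrac12\big(|\vartheta|^2-\sqrt N|\vartheta|\big)\ge-N/8 .$$

Since $a_i\ge\max\{1,N-2\}$, it follows that $q^\top(A+\vartheta\mathbf 1^\top)q\ge\frac12|q|^2$. With $U=\frac12|q|^2+\frac12\lambda x_1^2$, we obtain

$$\tfrac{d}{dt}|q|\le-\tfrac12|q|+2\delta|e|+\lambda|x_1|, \tag{20}$$

$$\dot U\le-\tfrac12|q|^2+2\delta|e||q|-\tfrac12\lambda x_1^3. \tag{21}$$

*Step 1: settling at the limit.* Let $t_1=r^{-1/2}$. Up to time $t_1$, each $y_i$ with $i\ne2$ moves by at most $\sqrt r$. Hence $\lambda=G_0+q_1+a_1x_1+o(1)$, which lies in $[G_0/2,2G_0]$ when $(q,x_1)$ is small. By (19),

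$$\tfrac{d}{dt}(q_1x_1)\le q_1^2-\lambda x_1^2+C|x_1|(|q|+\delta|e|).$$

Fix a small $\varsigma>0$. Near $(q,x_1)=0$, the function $U+\varsigma q_1x_1$ is equivalent to $|q|^2+x_1^2$. By (21), its derivative is at most a negative multiple of this quantity plus $C\delta|e|(|q|+|x_1|)$. Therefore, if $|q|+|x_1|\le\eta$ at a time $t_0$, then

$$|q|+|x_1|\le C_g\Big(\eta\exp\big(-(t-t_0)/C_g\big)+\delta\sup_{[t_0,t]}|e|\Big) \tag{22}$$

for $t\le t_1$, as long as $(q,x_1)$ stays in that neighborhood. The neighborhood and $C_g$ depend only on $A$ and $g$.

Choose $\eta$ small. By Lemma 5.1 and continuous dependence on $r$, there is a fixed $t_0$ at which $|q|+|x_1|\le\eta$, $e=O(1)$ and $e_2\le-Mg+1$. While $|e-e(t_0)|\le1$, (19) and (22) bound the change of $e$ by $CC_g^2\eta+O(\delta t_1)<1$. A continuation argument thus extends these estimates to $t_1$. At that time,

$$|q|+|x_1|=O(\delta),\qquad\lambda=G_0+o(1),\qquad e=O(1),\qquad e_2\le-(M-1)g .$$

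At the same time, $|y_j|+|x_j|\le Cg$ for $j\ne2$, and $y_2=-a_2x_2-q_2$. Hence $|e_2+(a_2+1)x_2|\le Cg$ and $|e_j+x_2|\le Cg$ for $j\ne2$. For $M\ge2$ this gives

$$|e(t_1)|\le C|e_2(t_1)|. \tag{23}$$

*Step 2: leaving the limit.* Put $\ell=\beta B^{-1}\mathbf b$. The Sherman–Morrison formula gives $\ell_2<0$. Multiplying the first equation of (6) by $\ell^\top$ yields

$$\lambda=G+\beta x_1+\ell^\top q,\qquad G:=g+\ell^\top e. \tag{24}$$

Let $\tau=\delta(t-t_1)$ and $R=\ell_2e_2(t_1)\ge|\ell_2|(M-1)g$. We require $M$ to be so large that $R\ge100g$. No command is saturated at $t_1$. As long as this remains true, $\dot e_i=-\gamma_ie_i$. Since $G=G_0+o(1)\in(0,g)$ at $t_1$, we then have

$$G=g-R'\exp(-\tau)+R\exp(-2\tau),\qquad R\le R'\le R+g .$$

Thus $G\le g$, and $G\to g$ as $\tau\to\infty$. Moreover, $G$ decreases for $\tau\in[0,\frac12]$, and $G\le g-R/6\le-R/7$ for $\tau\in[\frac14,\frac12]$.

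To see that no command saturates for $\tau\le\frac12$, put $x_-=(-x_1)^+$. Differentiating (24) gives

$$\lambda x_-^3=x_-^2\dot\lambda=x_-^2\dot G+\tfrac{d}{dt}\Big(x_-^2\ell^\top q-\tfrac\beta3x_-^3\Big)+2x_-q_1\ell^\top q .$$

Define $\tilde U=U+\frac\beta6x_-^3-\frac12x_-^2\ell^\top q$. While $x_-$ is below a small fixed constant,

$$\tilde U\ge\tfrac14|q|^2+\tfrac12\lambda x_1^2+\tfrac\beta{12}x_-^3 .$$

Under the same condition, (21) and $\dot G\le0$ give

$$\dot{\tilde U}\le-\tfrac12|q|^2+2\delta|e||q|+x_-q_1\ell^\top q\le O(\delta^2).$$

Initially $\tilde U=O(\delta^2)$, and the time interval has length $1/(2\delta)$. So $\tilde U=O(\delta)$, which gives $x_-=o(1)$ and $|q|=O(r^2)$. All commands are then $O(r^2)$, strictly below their bounds. By continuation, these estimates hold for all $\tau\le\frac12$.

If $\lambda\ge1$, the bound $\lambda x_1^2=O(\delta)$ gives $x_1=o(1)$. Hence (24) shows that $\lambda\le g+1$ on this interval. Now let $\Lambda=\beta\delta\ln\lambda$. By (24),

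$$\frac{d\Lambda}{d\tau}=G-\lambda+\ell^\top q. \tag{25}$$

Since $\Lambda\le o(1)$ at $\tau=\frac14$, we obtain $\Lambda\le-R/30$ at $\tau=\frac12$. In particular, $\lambda<r^2$ there.

*Step 3: decay of the errors.* While $\lambda\le r^2$, $|q|\le1$ and no command saturates, (24) gives $x_1=O(1)$, and (20) then gives $|q|=O(r^2)$. By continuation, no command saturates up to the first subsequent time $t_2$ at which $\lambda=r^2$.

On this interval, (25) reads $d\Lambda/d\tau=G+O(r^2)\le2g$. The time $t_2$ is finite because $G\to g>0$. Since $\Lambda(t_2)=o(1)$, the corresponding value of $\tau$ is at least $R/(100g)$. By (23),

$$\frac{|e(t_2)|}{g}\le C\,\frac Rg\exp\Big(-\frac{R}{100g}\Big).$$

Because $R/g\ge|\ell_2|(M-1)$, a choice of $M$ depending only on $A$ and $\kappa$ ensures $|e(t_2)|\le\kappa g/2$.

*Step 4: return to $K$.* After $t_2$, as long as $\lambda\le2$ and $|q|,|e|<\kappa g$, (24) gives $x_1\le-g/(2\beta)$, for small $\kappa$ and large $g$. So $\lambda$ increases exponentially, and this interval has length $O(\ln(1/r))$. On it, $\lambda|x_1|=\dot\lambda$. Integrating (20) gives

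$$|q(t)|+\tfrac12\int_{t_2}^t|q|\le2+o(1)\le3 .$$

By (19), $\frac{d}{dt}|e_i|\le|\bar q|$, so $|e|\le\kappa g/2+6N$. For large $g$, neither $|q|$ nor $|e|$ can reach $\kappa g$. Hence the solution reaches $\lambda=2$ in the interior of $K$, at a time greater than $t_1\ge1$. □

**Proof of Theorem 5.3:** Choose $\kappa$ small and then $\Delta_0$ large, so that Lemma 5.2 applies for every $g\ge\beta\Delta_0$ and the right-hand side of (8) is at most $\theta g/\beta$. In the original units, this distance is $\theta\Delta$. Fix the parameters (7) accordingly.

By Lemma 5.2 and continuous dependence, $K$ is the union of finitely many compact sets $K_j$, each of which is mapped into the interior of $K$ by the flow of (6) at some time $T_j\ge1$. Let $\Omega$ be a compact neighborhood of all these trajectory segments. Choose $D$ so large that every other limit is strictly slack on $\Omega$ and at the equilibrium of (6). That equilibrium then gives the NE of the game with all its limits.

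Consider Algorithm 2 while $(x,y,\lambda)\in\Omega$. The other multipliers decrease, so if they start in $(0,\epsilon)$ they remain there. Both $\dot x$ and $\ddot x$ are bounded independently of the fast variables, because $|\dot y_i|\le r_i$. This bound is also uniform in the positions of the other limits if, as we now require, the initial values of their multipliers are so small that their derivatives are at most $1$ in absolute value on $\Omega$.

Let $Z$ be the deviation of $(u,\mu,w,\nu)$ from its quasi-steady state, with $\mu,\nu$ taken modulo $\mathbf 1$. The quasi-steady state is linear in $(x,\dot x)$. By Section 2.1, in a suitable quadratic norm,

$$\tfrac{d}{dt}\|Z\|\le-\frac{\|Z\|}{C'\epsilon}+C',$$

with $C'$ independent of $\epsilon$. For small $\epsilon$, the inequality $\|Z\|<\sqrt\epsilon$ is therefore preserved. Under it, the equations for $(x,y,\lambda)$ differ from (6) by $O(\sqrt\epsilon)$.

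The vector field of (6) is locally Lipschitz. By Gronwall's inequality, there is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, every such solution starting over $K_j$ stays over $\Omega$ until time $T_j$ and is then over $K$. The conditions on $Z$ and on the other multipliers still hold at that time, so the argument repeats. The solution thus exists for all time and lies over $K$ at a sequence of times tending to infinity. The initial states described have nonempty interior, and (8) gives the conclusion. □
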